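# Missing Entries as Gaussian Noise: The Exact Noise Equivalent of Magnitude-Decaying Missingness

Claude

*Autonomous unpublished manuscript*

## Abstract

Clustering is well understood for complete data with Gaussian noise, but little of this theory is available for data missing not at random (MNAR). The MNAR-$k$-means method is built on a mechanism that deletes an entry $x$ with probability $\exp(-\lambda^*x^2)$. In this paper, we ask how much Gaussian noise this mechanism is worth, and we show that the answer is a variance of exactly $1/\lambda^*$. Every estimator for the complete matrix with this much added noise has an explicit counterpart for the incomplete matrix, with the same mean and no larger variance. This holds for every data matrix of every size, and the constant cannot be lowered, even for Gaussian mixtures. As a consequence, we find the separation needed to recover $k$ clusters, up to constant factors, at any noise level and missing proportion. Moreover, we determine the cost of actually filling in the matrix. An imputation that turns $N$ incomplete entries of variance $\sigma^2$ into complete Gaussian entries with the same unknown means must add a variance of order $\log N/(\sigma\lambda^*)^2$. A fast entrywise rule attains this order.

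## 1 Introduction

The statistical limits of clustering a complete Gaussian mixture are known in considerable detail. With $n$ points, $p$ features and $k$ balanced clusters, the squared distance between centers must be of order $\log k+\sqrt{pk\log k/n}$ times the noise variance, and exact $k$-means attains this order [5].

For incomplete data, guarantees have been derived one method and one mechanism at a time. The $k$-POD method [3] is inconsistent even when entries are missing completely at random (MCAR) [15], and its convergence is studied further in [8]. Even [4] recently obtained the MCAR clustering threshold, up to a logarithmic factor in one regime, under bounds on the norms and entries of the centers.

For MNAR data, Guan [7] considers the mechanism that deletes an entry $x$ with probability $\exp(-\lambda^*x^2)$, a standard model of dropout in single-cell sequencing [13]. That paper proposes MNAR-$k$-means. Its guarantee for the true centers concerns a fixed dimension, centers that differ in every coordinate, and a noise variance with $\sigma^2\log n\to0$.

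The purpose of the penalty in [7] is to make the imputed matrix behave like a complete one. This suggests a question about the mechanism itself: *is the incomplete matrix as good as a complete matrix with somewhat more noise, and if so, how much more?* An answer would carry complete-data results over all at once. For MCAR the answer is no, because deletion can destroy an arbitrarily large signal. The mechanism of [7] turns out to lie exactly on the boundary where the answer becomes yes. Our contributions are as follows:

- We prove that deletion with probability $\exp(-\lambda^*x^2)$ is never worse, in mean squared error or mutual information, than adding Gaussian noise of variance $1/\lambda^*$.
- We prove that $1/\lambda^*$ is optimal at every noise level. Among mechanisms that always delete zeros, $\exp(-\lambda^*x^2)$ is the largest missing probability with this property.
- We show that no imputation produces exactly Gaussian data. We give matching bounds, up to numerical constants, on the noise needed to do so approximately.
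- We deduce that the clustering threshold under this mechanism is the complete-data threshold with $\sigma^2$ replaced by $\sigma^2+1/\lambda^*$.

Section 2 constructs two imputation methods, and Section 3 states their guarantees. Section 4 discusses computation. Section 5 gives applications, and Section 6 concludes. The proofs are in the appendices.

## 2 Methodology

### 2.1 Notations and preliminaries

Let $X=(x_{ij})\in\mathbb R^{n\times p}$ be the fully observed matrix, and put $N=np$.

**Assumption 1** ([7]). Given $X$, the entries are deleted independently. An entry $x$ is deleted with probability $m(x)=\exp(-\lambda^*x^2)$, where $\lambda^*>0$ is known.

Write $q=1-m$. Let $r_{ij}$ indicate that $x_{ij}$ is observed, and let $\Omega$ be the set of observed positions. The incomplete matrix $Y$ has the entry $x_{ij}$ on $\Omega$ and the symbol $\star$ elsewhere. The map $\mathcal P_A$ sets the entries outside $A$ to zero.

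We compare $Y$ with the complete noisy matrix
$$Z_s=X+sE,$$
where $E$ has independent standard normal entries. If $V$ is a quantity to be estimated, such as the labels or the centers, the deletions and $E$ are independent of $V$ given $X$. Put $\operatorname{mmse}(V\mid Y)=\mathbb E\|V-\mathbb E[V\mid Y]\|^2$, and write $I$ for mutual information.

We write $\gamma_x=\mathcal N(x,s^2)$ and $\gamma_xf=\int f\,d\gamma_x$. The density of $\mathcal N(0,s^2)$ is $\phi_s$. The letters $c,C$ denote positive numerical constants.

### 2.2 Why direct imputation fails

One would like a randomized rule that turns an incomplete entry into a draw from $\gamma_x$. However, the laws of the incomplete entry at $x$ and at $0$ are at total variation distance $q(x)\le\lambda^*x^2$. The distance between $\gamma_x$ and $\gamma_0$ is of order $|x|/s$ for small $x$. Randomization cannot increase total variation, so no such rule exists for any $s$.

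The picture changes if total variation is replaced by the $\chi^2$-divergence. The divergence of the law at $0$ from the law at $x$ is
$$\frac{q(x)}{m(x)}=e^{\lambda^*x^2}-1\ \text{ for deletion},\qquad \chi^2(\gamma_0\|\gamma_x)=e^{x^2/s^2}-1\ \text{ for noise}.\tag{1}$$
These agree for every $x$ when $s^2=1/\lambda^*$. Our first method exploits this identity. Our second method uses the noise already present in the data to get around the obstruction near zero.

### 2.3 Proposed methods

**Signed imputation.** Let $g$ be any estimator for complete data, and put $h(X)=\mathbb E[g(X+sE)\mid X]$. Replace each missing entry by the measure $\gamma_0$. Replace each observed entry $x$ by the signed measure $\{\gamma_x-m(x)\gamma_0\}/q(x)$. Integrating $g$ against the product of these measures gives
$$\tilde g(Y)=\frac{1}{\prod_{(i,j)\in\Omega}q(x_{ij})}\sum_{A\subset\Omega}h(\mathcal P_A(X))\prod_{(i,j)\in\Omega\setminus A}\{-m(x_{ij})\}.\tag{2}$$
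Only observed entries appear in Eq. (2). We set $\tilde g=0$ if one of the integrals diverges.

**Randomized imputation.** Rescale the data so that $\lambda^*=1$. Fix a numerical constant $c_0\in(0,1]$ such that
$$\int_1^2(1-\cos\xi y)\,d\xi\ge c_0\min(1,y^2)\quad\text{for all }y.$$
Such a constant exists because the integral is positive for $y\ne0$, behaves like $7y^2/6$ near $0$, and tends to $1$ at infinity. Put $v=25/c_0^2$. For $s^2\ge8v$, define
$$t^2=s^2-v,\qquad \omega^2=\frac{s^2}{8v},\qquad u(x)=\frac1\omega\int_\omega^{2\omega}\cos(\xi x)\,d\xi=\frac{\sin2\omega x-\sin\omega x}{\omega x},$$
and
$$H(z\mid x)=\{1-u(x)\}\phi_s(z-x)+u(x)\{\phi_t(z-x)+x\phi_t'(z-x)\}-m(x)\phi_t(z).\tag{3}$$
Each missing entry is replaced by a draw from $\mathcal N(0,t^2)$. Each observed entry $x$ is replaced by a draw from the density $H(\cdot\mid x)/q(x)$.

This function integrates to one, and Lemma E.1 shows that it is nonnegative. The terms containing $u$ are what restore nonnegativity. They oscillate rapidly in $x$, so Gaussian noise in the data nearly averages them out.

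**Remark 2.1.** The comparison by mutual information below is the *less noisy* order of Körner and Marton [10]. Its characterization through $\chi^2$-divergences is due to Makur and Polyanskiy [12]. Polyanskiy and Wu [14] compare channels with erasure at a constant rate, whereas here the rate depends on the erased value. For linear $g$, Eq. (2) is inverse probability weighting. Its variance bound in that case is the one behind sampling matrix entries by squared magnitude [1]. Our one-entry estimate for general $g$ is an application of the Hammersley–Chapman–Robbins inequality [2, 9].

Randomized imputation is a reduction between experiments in the sense of Le Cam. The closest work is that of Lou, Bresler and Pananjady [11]. They reduce Laplace, Erlang and uniform location models to Gaussian ones by truncating the negative part of a signed kernel. We add an oscillating correction instead. The use of rapid oscillations that Gaussian noise conceals is familiar from deconvolution [6].

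## 3 Theoretical analysis

Our first result requires no assumption on the data matrix.

**Theorem 3.1.** *Suppose that Assumption 1 holds and $s^2=1/\lambda^*$. More generally, let $m$ be any known missing probability with $m(x)\le\exp(-x^2/s^2)$. Let $g$ take values in $\mathbb R^d$. For every $X$ with $\mathbb E[\|g(Z_s)\|^2\mid X]<\infty$, and every $a\in\mathbb R^d$,*
$$\mathbb E[\tilde g(Y)\mid X]=\mathbb E[g(Z_s)\mid X],\qquad \mathbb E[\|\tilde g(Y)-a\|^2\mid X]\le\mathbb E[\|g(Z_s)-a\|^2\mid X].$$
*Consequently, for every joint distribution of $X$ and a square-integrable $V$,*
$$\operatorname{mmse}(V\mid Y)\le\operatorname{mmse}(V\mid Z_s),\qquad I(V;Y)\ge I(V;Z_s).\tag{4}$$

The estimator $\tilde g$ does not depend on the distribution of $X$. Thus pointwise, Bayes and minimax bounds on squared error all transfer without loss. In particular, an incomplete Gaussian mixture with variance $\sigma^2$ is at least as informative, in the sense of Eq. (4), as a complete one with variance
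$$\tau^2=\sigma^2+1/\lambda^*.$$

Our second result shows that neither the constant nor the mechanism can be improved.

**Theorem 3.2.**

*(a) Suppose that Assumption 1 holds, $\sigma\ge0$ and $s^2<1/\lambda^*$. Then there are a finite mixture $X\sim\sum_l\pi_l\mathcal N(\mu_l,\sigma^2)$ on $\mathbb R$ and a function $V$ of the cluster label such that $\operatorname{mmse}(V\mid Y)>\operatorname{mmse}(V\mid Z_s)$.*

*(b) Let $m$ be any missing probability with $m(0)=1$. Then $\operatorname{mmse}(V\mid Y)\le\operatorname{mmse}(V\mid Z_s)$ holds for all $(V,X)$ if and only if $m(x)\le\exp(-x^2/s^2)$ for all $x$.*

Part (a) identifies $\tau^2$ as the exact noise equivalent of the incomplete mixture. Part (b) characterizes Assumption 1, which was introduced only as a model for dropout.

Our third result concerns methods that return an actual completed matrix. Let $\sigma>0$, and let the entries of $X$ be independent with $x_{ij}\sim\mathcal N(\theta_{ij},\sigma^2)$. Define the Le Cam deficiency
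$$\delta_N(s)=\inf_K\ \sup_{\Theta\in\mathbb R^{n\times p}}d_{\rm TV}\big(K(Y),\,Z_s\big),\qquad\Theta=(\theta_{ij}).$$
The infimum is over all randomized maps $K$, which may use the whole matrix $Y$. The target $Z_s$ has independent $\mathcal N(\theta_{ij},\sigma^2+s^2)$ entries.

**Theorem 3.3.** *Suppose that Assumption 1 holds.*

*(a) If $\lambda^*s^2\ge8v$, the rule in Eq. (3) gives*
$$\delta_N(s)\le4N\exp\{-c(\lambda^*s)^2\min(\sigma^2,s^2)\}.$$

*(b) If $\lambda^*s^2\ge1$, then*
$$\delta_N(s)\ge\max\Big\{\frac\kappa2,\ 1-\frac{12}{N\kappa^2}\Big\},\qquad\text{where }\ \kappa=\frac{c}{\lambda^*s^2}\exp\{-C(\sigma\lambda^*s)^2\}.$$

Since $\delta_N$ is nonincreasing in $s$, exact imputation is impossible for every $s$. Approximate imputation has a threshold. Fix $\sigma$ and $\lambda^*$, and take
$$s^2=a\,\frac{\log N}{(\sigma\lambda^*)^2},\qquad N\to\infty.$$
Then $\delta_N(s)\to0$ if $a$ exceeds a numerical constant, and $\delta_N(s)\to1$ if $a$ is below another positive numerical constant. Reproducing every squared-error guarantee therefore costs a constant variance, while reproducing the data distribution costs a logarithmic one.

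## 4 Computation

In general, Eq. (2) has exponentially many terms. If $g$ is a polynomial, however, then $h$ is a polynomial of the same degree. One obtains $\tilde g$ from the monomial expansion of $h$ by the substitution
$$x_{ij}^{\,a}\ \longmapsto\ r_{ij}\,x_{ij}^{\,a}/q(x_{ij}),\qquad a\ge1.$$
Polynomial estimators of bounded degree thus transfer in polynomial time, at the optimal noise level.

Randomized imputation does not require knowledge of $\sigma$ once $s$ is chosen. By Lemma E.1, it can be carried out by rejection sampling from $\mathcal N(x,s^2)$, with $O(\lambda^*s^2)$ expected draws per entry. For $N\ge2$, take
$$s^2=C\Big\{\frac{\sqrt{\log N}}{\lambda^*}+\frac{\log N}{(\sigma\lambda^*)^2}\Big\}.$$
Theorem 3.3(a) then bounds the total variation error by $4/N$. Hence any algorithm for complete Gaussian data can be run unchanged on the imputed matrix. It keeps its guarantee at variance $\sigma^2+s^2$, with failure probability increased by at most $4/N$.

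## 5 Applications

### 5.1 The separation threshold for clustering

Let $G^*$ be a partition of the rows into $k\ge2$ clusters. The rows are independent, and those in cluster $l$ have distribution $\mathcal N(\mu_l,\sigma^2I_p)$, where $\sigma\ge0$. Call a partition *$\beta$-balanced* if its largest cluster is at most $\beta$ times as large as its smallest. Let $\operatorname{err}(G,G^*)$ be the fraction of misclassified rows, minimized over relabelings. Put
$$\Delta^2=\min_{l\ne l'}\frac{\|\mu_l-\mu_{l'}\|^2}{2(\sigma^2+1/\lambda^*)},\qquad \Delta_0^2=\log k+\sqrt{\frac{pk\log k}{n}}.$$

**Theorem 5.1.** *Suppose that Assumption 1 holds.*

*(a) There are an estimator $\widehat G(Y)$ and constants $c_\beta,C_\beta>0$, depending only on $\beta$, such that if $G^*$ is $\beta$-balanced and $\Delta^2\ge C_\beta\Delta_0^2$, then*
$$\mathbb E\operatorname{err}(\widehat G,G^*)\le C_\beta\Big[\exp\Big\{-c_\beta\min\Big(\Delta^2,\frac{n\Delta^4}{pk}\Big)\Big\}+\frac1{n^2}\Big].$$

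*(b) Suppose that $k$ divides $n$, $n\ge16k$ and $p\ge24\log k$. For every estimator $\widehat G(Y)$, there are a partition into equal clusters and centers with $\Delta^2\ge c\Delta_0^2$ for which $\mathbb E\operatorname{err}(\widehat G,G^*)\ge1/400$.*

Part (a) places no condition on the centers other than separation. They may share coordinates, be sparse, or have arbitrarily large entries, and the missing proportion may tend to one. Part (b) shows that $\sigma^2+1/\lambda^*$ is the correct noise scale for this problem, uniformly in $\sigma$ and $\lambda^*$.

### 5.2 The size of the noise and other mechanisms

Let $\alpha=(1+2\sigma^2\lambda^*)^{-1/2}$ be the missing proportion of a feature with mean zero. The penalty recommended by the theory in [7] is $\lambda=1-\alpha^2$, and
$$\frac{\tau^2}{\sigma^2}=\frac{1+\alpha^2}{1-\alpha^2}=\frac{2-\lambda}{\lambda}.$$
Missing proportions of 10%, 30% and 50% therefore correspond to variance increases of about 2%, 20% and 67%.

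The logarithm in Theorem 3.3 disappears for the mechanism MNAR1 of [7], where $m(x)=1/(1+e^{ax^2})$. Indeed, $m(x)\le\frac12e^{-ax^2/2}$. For $s^2=4/(3a)$, completing the square gives $\phi_{s/2}(z)\le2e^{ax^2/2}\phi_s(z-x)$. Fill missing entries from $\phi_{s/2}$, and replace an observed $x$ by a draw from the density
$$\{\phi_s(z-x)-m(x)\phi_{s/2}(z)\}/q(x).$$
This produces exactly the law of $Z_s$, for every $X$.

## 6 Conclusion and discussions

In this paper, we showed that magnitude-decaying missingness has the noise equivalent $1/\lambda^*$ for squared error. We also showed that completing the matrix costs an added variance of order $\log N/(\sigma\lambda^*)^2$. The first fact determines the statistical threshold for clustering, and the second transfers efficient algorithms.

Some limitations remain. First, both methods require $\lambda^*$ to be known. Second, the estimator in Theorem 5.1 is not computationally efficient, and we make no claim that MNAR-$k$-means itself attains the threshold. Third, the lower bound in Theorem 3.3 concerns rules that are valid for every mean matrix. A rule designed for a small known number of clusters might add less noise. Finally, the constants in Theorem 3.3 are not optimized, and we have not tested the methods numerically.

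## A Proof of Theorem 3.1

We may assume $d=1$. First, consider a single entry with true value $x$ and observation indicator $r$. For $f\in L^2(\gamma_x)$, signed imputation gives
$$\tilde f(Y)=\gamma_0f+r\,\frac{\gamma_xf-\gamma_0f}{q(x)}.$$
If $q(x)=0$, then $x=0$, and this is the constant $\gamma_0f$. In every case its mean is $\gamma_xf$.

Since $\gamma_0f-\gamma_xf=\operatorname{Cov}_{\gamma_x}(f,d\gamma_0/d\gamma_x)$, the Cauchy–Schwarz inequality and Eq. (1) give, for $q(x)>0$,
$$\operatorname{Var}\tilde f(Y)=\frac{m(x)}{q(x)}(\gamma_xf-\gamma_0f)^2\le\frac{m(x)}{q(x)}\big(e^{x^2/s^2}-1\big)\operatorname{Var}_{\gamma_x}f\le\operatorname{Var}_{\gamma_x}f.$$
The last step uses $m(x)\le e^{-x^2/s^2}$. Thus $f\mapsto\tilde f$ preserves the mean and does not increase the second moment.

Second, fix the matrix $X$ and enumerate its entries. Each law $\mathcal N(\mathcal P_A(X),s^2I)$ has a square-integrable density with respect to $\mathcal N(X,s^2I)$. Hence all integrals in Eq. (2) converge absolutely.

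Let $g_e$ be obtained from $g$ by applying the one-entry map in the first $e$ variables. We evaluate $g_e$ at the first $e$ entries of $Y$ and the remaining entries of $Z_s$. These variables are independent given $X$. Conditioning on all but the $e$-th gives
$$\mathbb Eg_e=\mathbb Eg_{e-1},\qquad \mathbb Eg_e^2\le\mathbb Eg_{e-1}^2.$$
Since $g_0=g$ and $g_N=\tilde g$, the first assertion follows. Taking $g=\mathbb E[V\mid Z_s=\cdot\,]$ and conditioning on $(V,X)$ gives the first inequality in Eq. (4).

Finally, let $P,Q$ be two laws of $X$, with subscripts denoting the induced laws. For bounded $g$,
$$2\mathbb E_Pg(Z_s)-\mathbb E_Qg(Z_s)^2\le2\mathbb E_P\tilde g(Y)-\mathbb E_Q\tilde g(Y)^2\le1+\chi^2(P_Y\|Q_Y).$$
Taking the supremum over $g$ yields $\chi^2(P_Z\|Q_Z)\le\chi^2(P_Y\|Q_Y)$. The identity
$$\mathrm{KL}(P\|Q)=\int_0^1\chi^2\big(P\,\|\,(1-\pi)P+\pi Q\big)\frac{d\pi}{\pi}$$
gives the same comparison for the Kullback–Leibler divergence. Apply it to the conditional law of $X$ given $V$ and the marginal law of $X$, and average over $V$. This proves $I(V;Z_s)\le I(V;Y)$. ∎

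## B Proof of Theorem 3.2

**Part (b).** Sufficiency is Theorem 3.1. For necessity, fix $x\ne0$ with $m(x)>0$. Let $X=0$ with probability $\pi$ and $X=x$ otherwise, and put $V=\mathbf 1(X=0)$. The assumed inequality says that $\mathbb E(\mathbb E[V\mid Y])^2\ge\mathbb E(\mathbb E[V\mid Z_s])^2$. After division by $\pi^2$, this reads
$$\frac1{\pi+(1-\pi)m(x)}\ge\int\frac{\phi_s(z)^2}{\pi\phi_s(z)+(1-\pi)\phi_s(z-x)}\,dz.$$
Letting $\pi\to0$ and using Fatou's lemma gives $1/m(x)\ge e^{x^2/s^2}$. This also proves part (a) for $\sigma=0$.

**Part (a) for $\sigma>0$.** Let $P_\theta$ be the law of $Y$ when $X\sim\mathcal N(\theta,\sigma^2)$. These laws are mutually absolutely continuous.

Suppose that no counterexample exists. Then $\operatorname{mmse}(V\mid Y)\le\operatorname{mmse}(V\mid Z_s)$ for every finitely supported law of $(\theta,V)$. Indeed, replacing $V$ by $\mathbb E[V\mid\theta]$ changes both sides by the same amount. Fix $a>0$ and put $g(z)=e^{az}$.

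First, we find a single function $f$ such that
$$\mathbb E_\theta(f(Y)-y)^2\le\mathbb E_\theta(g(Z_s)-y)^2\quad\text{for all }(\theta,y)\in\mathbb R^2.\tag{5}$$
Let $F\subset\mathbb R^2$ be a finite set containing $(0,0)$, and let $\varepsilon>0$. Let $\mathcal C_{F,\varepsilon}$ consist of those $f\in L^2(P_0)$ that satisfy Eq. (5) on $F$ with $\varepsilon$ added to the right side.

This set is nonempty. To see this, note that the vectors dominating the risk vector on $F$ of some bounded $f$ form a convex set. If $\mathcal C_{F,\varepsilon}$ were empty, a separating hyperplane would give a prior on $F$ under which every bounded $f$ has risk at least $\varepsilon$ above that of $g$. The posterior mean is bounded, so this would contradict our supposition.

The set $\mathcal C_{F,\varepsilon}$ is also convex and bounded, and it is closed by Fatou's lemma. It is therefore weakly compact. These sets have the finite intersection property, and any common element satisfies Eq. (5).

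Second, letting $y\to\pm\infty$ in Eq. (5) gives $\mathbb E_\theta f(Y)=\mathbb E_\theta g(Z_s)$ for all $\theta$. By completeness of the Gaussian location family,
$$m(x)f(\star)+q(x)f(x)=h(x):=e^{ax+a^2s^2/2}\quad\text{for almost every }x.$$
It follows that
$$\int\frac{\{h(x)-f(\star)\}^2}{q(x)}\phi_\sigma(x)\,dx=\mathbb E_0\{f(Y)-f(\star)\}^2<\infty.$$
Since $q(x)\le\lambda^*x^2$, this forces $f(\star)=h(0)=e^{a^2s^2/2}$.

Finally, put $b=2\sigma^2+1/\lambda^*$ and $\alpha=(1+2\sigma^2\lambda^*)^{-1/2}$. A Gaussian integral gives $P_\theta(\star)=\alpha e^{-\theta^2/b}$. Eq. (5) with $y=0$ now implies
$$\alpha\,e^{a^2s^2-\theta^2/b}\le\mathbb E_\theta f(Y)^2\le e^{2a\theta+2a^2(\sigma^2+s^2)}.$$
At $\theta=-ab$, this becomes $\alpha\le\exp\{a^2(s^2-1/\lambda^*)\}$. For $s^2<1/\lambda^*$ and large $a$, this is a contradiction. ∎

## C Proof of Theorem 3.3

Multiplying the data by $\sqrt{\lambda^*}$ replaces $(\lambda^*,\sigma^2,s^2)$ by $(1,\lambda^*\sigma^2,\lambda^*s^2)$. We may therefore assume $\lambda^*=1$.

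**Part (a).** Given the true value $x$, the imputed entry has density
$$H(z\mid x)+m(x)\phi_t(z)=\phi_s(z-x)-u(x)(\phi_s-\phi_t)(z-x)+xu(x)\phi_t'(z-x).\tag{6}$$
Averaging the first term over $x\sim\mathcal N(\theta,\sigma^2)$ gives the target density.

To bound the other terms, let $\nu\in\{s,t\}$ and put $\rho_\nu^2=\sigma^2\nu^2/(\sigma^2+\nu^2)$. Then
$$F_{\nu,\xi}(z):=\int e^{i\xi x}\phi_\sigma(x-\theta)\phi_\nu(z-x)\,dx=\phi_{\sqrt{\sigma^2+\nu^2}}(z-\theta)\exp\Big[i\xi\Big\{\theta+\frac{\sigma^2(z-\theta)}{\sigma^2+\nu^2}\Big\}-\frac{\xi^2\rho_\nu^2}2\Big].$$
Hence
$$\|F_{\nu,\xi}\|_1=e^{-\xi^2\rho_\nu^2/2},\qquad \|F'_{\nu,\xi}\|_1\le(1/\nu+|\xi|)\,e^{-\xi^2\rho_\nu^2/2}.$$

The function $u$ is an average of cosines with frequencies at least $\omega$, and $\rho_s\ge\rho_t$. So the average of the second term of Eq. (6) has $L^1$ norm at most $2e^{-\omega^2\rho_t^2/2}$.

Since $xu(x)=(\sin2\omega x-\sin\omega x)/\omega$ and $\omega,t\ge1$, the average of the third term has $L^1$ norm at most
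$$\omega^{-1}(2/t+3\omega)\,e^{-\omega^2\rho_t^2/2}\le5e^{-\omega^2\rho_t^2/2}.$$

The total variation error of one entry is thus at most $4e^{-\omega^2\rho_t^2/2}$. We have $\omega^2=s^2/(8v)$ and $\rho_t^2\ge\frac7{16}\min(\sigma^2,s^2)$. Summing over the $N$ independent entries proves part (a).

**Part (b).** First, we construct a prior. Let $T(x)$ be the positive multiple of $x\{\sin(x/6)/(x/6)\}^6$ with $\|T\|_1=1$. It is odd, has the sign of $x$, is entire of exponential type $1$, and satisfies $\int x^2|T|<\infty$.

For this part, put $\omega=As$, where $A\ge1$ is a numerical constant chosen below. Define
$$T_\omega(x)=\omega T(\omega x),\qquad W=\sum_{j\ge0}\frac{(-\sigma^2/2)^j}{j!}\,T_\omega^{(2j)}.$$
Bernstein's inequality states that $\|f'\|_1\le\omega\|f\|_1$ for an integrable entire function $f$ of exponential type $\omega$. It gives $L:=\|W\|_1\le e^{\sigma^2\omega^2/2}$. Taking Fourier transforms shows that $W*\phi_\sigma=T_\omega$.

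Draw the means $\theta_e$, $e=1,\dots,N$, independently from the density $|W|/L$, and put $\zeta_e=\operatorname{sign}W(\theta_e)$. For bounded $f$, the corresponding data entry $x_e$ satisfies
$$\mathbb E[\zeta_ef(x_e)]=\frac1L\int T_\omega f.$$

Second, we compare how well $\zeta_e$ can be predicted in the two models. Let $\Phi$ be the standard normal distribution function. For the target entry $Z_e$, since $\omega s\ge1$,
$$a_1:=\mathbb E[\zeta_e\operatorname{sign}Z_e]=\frac1L\int|T(x)|\Big\{2\Phi\Big(\frac{|x|}{\omega s}\Big)-1\Big\}dx\ge\frac{c_1}{L\omega s}.$$
For the incomplete entry $Y_e$, since $mT_\omega$ is odd and $q(x)\le x^2$,
$$a_0:=\mathbb E\big|\mathbb E[\zeta_e\mid Y_e]\big|=\frac1L\Big\{\Big|\int mT_\omega\Big|+\int q|T_\omega|\Big\}\le\frac{C_1}{L\omega^2}.$$
Here $c_1$ and $C_1$ are numerical constants. Taking $A=\max(1,2C_1/c_1)$ gives
$$a_1-a_0\ge\frac{c_1}{2As^2}\,e^{-A^2\sigma^2s^2/2}=:\kappa.$$

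Finally, consider the statistic $\Gamma(\Theta,Z)=N^{-1}\sum_e\zeta_e\operatorname{sign}Z_e$. Under the target law, it has mean $a_1$ and variance at most $1/N$. For any imputation $Z'=K(Y)$,
$$\Gamma(\Theta,Z')\le\frac1N\sum_e\{\zeta_e-\mathbb E[\zeta_e\mid Y_e]\}\operatorname{sign}Z'_e+\frac1N\sum_e\big|\mathbb E[\zeta_e\mid Y_e]\big|.$$
Given $(Y,Z')$, the $\zeta_e$ are independent with means $\mathbb E[\zeta_e\mid Y_e]$. The right side therefore has mean $a_0$ and variance at most $2/N$.

Apply Chebyshev's inequality to both laws at the level $(a_0+a_1)/2$. It shows that the joint laws of $(\Theta,Z_s)$ and $(\Theta,Z')$ are at total variation distance at least $1-12/(N\kappa^2)$. Comparing the means of $\Gamma\in[-1,1]$ gives the lower bound $\kappa/2$. This distance is the prior average of $d_{\rm TV}(K(Y),Z_s)$, so it is at most the supremum over $\Theta$. ∎

## D Proof of Theorem 5.1

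**Part (a).** We use Theorem 2 of [5], which concerns complete data with variance $\tau^2$ and a $\beta$-balanced $G^*$. It states that if $\Delta^2\ge C_\beta\Delta_0^2$, then the exact $k$-means partition $G_{\rm km}$ satisfies
$$\operatorname{err}(G_{\rm km},G^*)\le\exp\{-c_\beta\min(\Delta^2,n\Delta^4/(pk))\}$$
with probability at least $1-C_\beta/n^2$. This applies to $Z_s$ with $s^2=1/\lambda^*$.

Let $B_G\in\{0,1\}^{n\times n}$ indicate the pairs of rows that share a cluster of $G$. Let $G'$ be a $\beta$-balanced partition nearest to $G_{\rm km}(Z_s)$ in the distance $\operatorname{err}$, and put $g(Z_s)=B_{G'}$. Define $\widehat G$ as a $\beta$-balanced partition minimizing $\|B_G-\tilde g(Y)\|_F$.

Each of the two projections at most doubles the distance to the truth. Lemma E.2 and Theorem 3.1 therefore give
$$\mathbb E\operatorname{err}(\widehat G,G^*)\le\frac{8\beta k}{n^2}\mathbb E\|\tilde g(Y)-B_{G^*}\|_F^2\le\frac{8\beta k}{n^2}\mathbb E\|B_{G'}-B_{G^*}\|_F^2\le64\beta^2\,\mathbb E\operatorname{err}(G_{\rm km},G^*).$$
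The claim follows.

**Part (b).** We apply Fano's inequality with the hypercube prior on centers that also appears in [4, 5]. Let $\bar\Delta^2=c\Delta_0^2$ and $a^2=2\tau^2\bar\Delta^2/p$. Draw the entries of the centers independently and uniformly from $\{-a,a\}$. Independently, draw the label vector $z$ uniformly among those with all cluster sizes equal to $\ell=n/k$.

By Hoeffding's inequality, every pair of centers differs in at least $p/4$ coordinates, except with probability at most $k^2e^{-p/8}/2\le1/4$. On this event, $\Delta^2\ge\bar\Delta^2$.

First, we bound the information in one entry. Let $P_\pm$ be the law of an incomplete entry with mean $\pm a$, and put $Q=(P_++P_-)/2$. Then $dP_\pm/dQ=1\pm\psi$, where $\psi(\star)=0$ and $\psi(x)=\tanh(ax/\sigma^2)$. For $\sigma=0$, read $\psi(x)=\operatorname{sign}x$. Put
$$\eta=\mathbb E_Q\psi^2=\mathbb E[q(x)\psi(x)^2],\qquad x\sim\mathcal N(a,\sigma^2).$$
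If $a\ge\sigma$, then $\eta\le\min(1,2\lambda^*a^2)$. If $a<\sigma$, then
$$\eta\le a^2\sigma^{-4}\min(\mathbb Ex^2,\lambda^*\mathbb Ex^4)\le a^2\min(2\sigma^{-2},10\lambda^*).$$
In both cases, $\eta\le20a^2/\tau^2=40\bar\Delta^2/p$.

Second, we bound $I(z;Y)$. Given $z$, the matrix $Y$ splits into $pk$ independent blocks, each with law $R=(P_+^{\otimes\ell}+P_-^{\otimes\ell})/2$. Convexity gives $\mathrm{KL}(R\|Q^{\otimes\ell})\le\ell\eta$. Comparison with $\chi^2$ gives
$$\mathrm{KL}(R\|Q^{\otimes\ell})\le\log\frac{(1+\eta)^\ell+(1-\eta)^\ell}2\le\log\cosh(\ell\eta)\le\frac{\ell^2\eta^2}2.$$
Hence, for a sufficiently small numerical constant $c$,
$$I(z;Y)\le pk\,\mathrm{KL}(R\|Q^{\otimes\ell})\le\min\Big\{40n\bar\Delta^2,\frac{800n^2\bar\Delta^4}{pk}\Big\}\le\frac{n\log k}{16}.$$

Finally, there are at least $(k!)^\ell\ge k^{n/2}$ possible label vectors. Take $\varepsilon=1/200$, whose binary entropy is below $0.05$ bits. At most $k!\,2^{0.05n}k^{\varepsilon n}\le k^{n/8}$ label vectors lie within error $\varepsilon$ of a given partition. Fano's inequality gives
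$$\Pr\{\operatorname{err}(\widehat G,G^*)\le\varepsilon\}\le\frac{I(z;Y)+\log2}{(3/8)\,n\log k}\le\frac14.$$
With probability at least $1/2$, the centers are therefore separated and the error exceeds $\varepsilon$. So some separated configuration has expected error at least $1/400$. ∎

## E Other lemmas and proofs

**Lemma E.1.** *For $\lambda^*=1$ and $s^2\ge8v$, the function in Eq. (3) satisfies*
$$0\le H(z\mid x)\le C\omega^2q(x)\,\phi_s(z-x).$$

*Proof.* Put $w=1-u(x)$ and $J=\min(1,x^2)$, and abbreviate $m(x),q(x),u(x)$ by $m,q,u$. Since $\omega\ge1$,
$$J/2\le q\le J,\qquad c_0J\le w\le\min(2,\,2\omega^2J).\tag{7}$$

Put $y=(z-x)/t^2$, $\varrho=t/s$ and $b=v\varrho^2/2$. Then $\varrho^2\ge7/8$, $b\ge1$ and $\phi_s(z-x)=\varrho e^{by^2}\phi_t(z-x)$. Dividing Eq. (3) by $\phi_t(z-x)$ gives
$$\frac{H(z\mid x)}{\phi_t(z-x)}=D+me^{-xy}\big(1-e^{-x^2/(2t^2)}\big),\tag{8}$$
where
$$\begin{aligned}D&=w\varrho e^{by^2}+u(1-xy)-me^{-xy}\\&=w\varrho(e^{by^2}-1)+q-w(1-\varrho)+(m-u)xy-m(e^{-xy}-1+xy).\end{aligned}$$
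We bound the last three terms of $D$.

(i) Since $1-\varrho\le v/s^2=1/(8\omega^2)$ and $w\le4\omega^2q$, we have $w(1-\varrho)\le q/2$.

(ii) We claim that $(m-u)^2x^2\le18wq/c_0^2$. If $|x|\le1$, this follows from $|m-u|=|w-q|\le w/c_0$, $w\le2$ and $x^2\le2q$. If $|x|>1$, it follows from $|xm|\le1$, $|xu|\le2$ and $wq\ge c_0/2$. Consequently,
$$|(m-u)xy|\le q/2+9wy^2/c_0^2.$$

(iii) Use Taylor's formula, $|xy|\le(x^2+y^2)/2$, $x^2e^{-x^2/2}\le J$ and $y^2e^{y^2/2}\le e^{y^2}-1$. These give
$$0\le m(e^{-xy}-1+xy)\le\tfrac12x^2e^{-x^2/2}\,y^2e^{y^2/2}\le\frac{w}{2c_0}(e^{y^2}-1).$$

Since $e^{by^2}-1\ge b(e^{y^2}-1)$ and $y^2\le e^{y^2}-1$, the three bounds yield
$$D\ge w(e^{y^2}-1)\Big(\varrho b-\frac{9}{c_0^2}-\frac1{2c_0}\Big)\ge0.$$
The last step uses $\varrho b=v\varrho^3/2\ge10/c_0^2$. The second term of Eq. (8) is nonnegative, so $H\ge0$.

For the upper bound, (ii) and (iii) give $D\le we^{by^2}+3q/2+9wy^2/c_0^2$. The second term of Eq. (8) is at most $x^2e^{-x^2/2}e^{y^2/2}\le Je^{y^2/2}$. By Eq. (7), the sum is at most $C\omega^2q\,\varrho e^{by^2}$, as required. ∎

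**Lemma E.2.** *For $\beta$-balanced partitions $G,G'$ into $k$ clusters,*
$$\frac{n^2}{2\beta k}\operatorname{err}(G,G')\le\|B_G-B_{G'}\|_F^2\le\frac{4\beta n^2}{k}\operatorname{err}(G,G').$$

*Proof.* All cluster sizes lie in $[n/(\beta k),\beta n/k]$. Fix an optimal relabeling. Every pair on which $B_G$ and $B_{G'}$ differ consists of a misclassified row and a member of its cluster in $G$ or in $G'$. Counting ordered pairs gives the upper bound.

For the lower bound, let $n_a$ and $n'_b$ be the cluster sizes, and let $n_{ab}$ be the sizes of the intersections. Then
$$\|B_G-B_{G'}\|_F^2=\sum_{a,b}n_{ab}\{(n_a-n_{ab})+(n'_b-n_{ab})\}.$$
The pairs $(a,b)$ with $n_{ab}>\max(n_a,n'_b)/2$ form a partial matching of the clusters. The remaining intersections therefore contain at least $n\operatorname{err}(G,G')$ rows. For each of these intersections, the expression in braces is at least $n/(2\beta k)$. ∎
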